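\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\class}{\mathfrak{M}(K,N,v)}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{{\bf The Optimal Deterministic Bound for Manifold-Based Signal
Recovery from Compressive Measurements}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Compressive Sensing (CS), a signal near a low-dimensional model is
estimated from a few linear measurements. A deterministic
instance-optimal bound limits the $\ell_2$ error, for all signals at
once, to a fixed multiple of the distance to the model. For a
$K$-dimensional manifold in $\R^N$, known results give a multiple of
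order $\sqrt{N/M}$ once the number $M$ of measurements suffices for a
near-isometric embedding. In this paper, we determine how far this can
be improved when both the matrix and the decoder are designed for the
manifold, for every $M$ down to Whitney's dimension $2K+1$. Let $v$ be
the volume of the manifold in units of its reach. For fixed $K$ and
$N\gtrsim\log v$, the optimal multiple in the worst case is
$$
M^{-1/2}\; v^{\frac{2}{M-2K}}\;\min(N,v)^{\frac12-\frac{1}{M-K}},
$$
up to a factor $v^{o(1)}$, whenever this expression is at least one. The
lower bound comes from a randomly embedded torus with fine corrugations.
The upper bound comes from a multiscale construction of the matrix. For
fixed $M$, that matrix is better by a power of $N$ than any random
matrix drawn without knowledge of the manifold. Our results also give
the sharp exponent for the conditioning of the linear projection in
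Whitney's embedding theorem.
\end{abstract}

\noindent{\bf Keywords.} Manifolds, Compressive Sensing, instance
optimality, lower bounds, reach, Whitney embedding, plank problems.

\medskip
\noindent{\bf AMS Subject Classification.} 53A07, 57R40, 41A46, 60D05,
94A12.

\section{Introduction}

\subsection{Manifold models and compressive measurements}

Many families of signals are governed by a few continuous parameters,
such as the delay of a pulse or the pose of an object. Such a family
forms a $K$-dimensional manifold $\cM$ in a space $\R^N$ of much larger
dimension. One hopes to recover a signal $x$ on or near $\cM$ from a
vector $y=\Phi x$, where $\Phi$ has $M\ll N$ rows. Because the model is
seldom exact, it matters how much the recovery process amplifies the
distance from $x$ to $\cM$.

Wakin~\cite{wakin} bounded this amplification by about $2\sqrt{N/M}$,
uniformly in $x$, for orthoprojectors that embed $\cM$ almost
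isometrically. He also gave a matching example, which consists of a line
segment and one badly oriented measurement. A measurement along that
same segment causes no amplification at all. The example thus shows the
analysis to be tight, but it leaves open what a well chosen matrix can
do.

\subsection{Limits of deterministic recovery}

We consider three questions.
\begin{itemize}
\item[Q1.] {\em Obstruction:} How much amplification can a manifold of
given volume and condition number force on {\em every} matrix and {\em
every} decoder?
\item[Q2.] {\em Design:} Is there always a matrix that meets this limit?
\item[Q3.] {\em Universality:} Can a random matrix meet it?
\end{itemize}
We answer Q1 and Q2 with matching exponents. Let $\cM$ have volume $V$
and condition number $1/\tau$, and put $v=V/\tau^K$. For fixed
$M\ge2K+1$ and unrestricted $N$, the worst-case optimal amplification is
$v^{\gamma+o(1)}$, where
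\begin{equation}
\gamma=\frac12+\frac{2}{M-2K}-\frac{1}{M-K}. \label{eq:gamma}
\end{equation}
The first term is the familiar $\sqrt N$, with $N$ replaced by an
effective dimension $v$. The second accounts for distant parts of $\cM$
that nearly collide in $\R^M$. The third is the gain from steering those
collisions apart, and its value is determined by how finely a manifold
of bounded curvature can oscillate. A random matrix does not obtain this
gain, so the answer to Q3 is negative.

\subsection{Paper organization}

Section~\ref{sec:known} sets notation and reviews earlier bounds.
Section~\ref{sec:problem} defines the optimal constant and relates it to
the secants of $\cM$. Section~\ref{sec:lower} presents the lower bound,
and Section~\ref{sec:upper} presents the matching upper bound and its
consequences. Section~\ref{sec:concl} lists what remains open. Proofs
are given in the appendices.

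\section{Manifold-Based Compressive Sensing}
\label{sec:known}

\subsection{Manifold models}

All manifolds below are smooth, compact, without boundary, and of
dimension $K\ge1$. We write $\|\cdot\|$ for the $\ell_2$ norm of a
vector and for the operator norm of a matrix.

\begin{definition}{\em\cite{federer,nsw}}
The {\em reach} of $\cM\subset\R^N$ is the largest $\tau$ such that
every point at distance less than $\tau$ from $\cM$ has a unique nearest
point on $\cM$. The {\em condition number} is $1/\tau$. We let $\class$
denote the class of $K$-dimensional submanifolds of $\R^N$ whose volume
$V$ satisfies $V/\tau^K\le v$.
\end{definition}

By \cite[Theorem 4.18]{federer}, the reach is at least $\tau$ if and
only if
\begin{equation}
\operatorname{dist}(x'-x,\,T_x\cM)\le\frac{\|x'-x\|^2}{2\tau}
\qquad\text{for all }x,x'\in\cM, \label{eq:federer}
\end{equation}
where $T_x\cM$ is the tangent space at $x$.

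\subsection{Stable embeddings and signal recovery}

Given $y=\Phi x+\eta$, where $\eta$ is noise, choose any minimizers
\begin{equation}
\widehat x\in\arg\min_{x'\in\cM}\|y-\Phi x'\|,\qquad
x^*\in\arg\min_{x'\in\cM}\|x-x'\|. \label{eq:decoder}
\end{equation}
Our starting point is the following result.

\begin{thm}{\em\cite{wakin}}\label{thm:wakin}
Let $\Phi$ be $\sqrt{N/M}$ times a matrix with $M$ orthonormal rows, and
suppose that $\Phi$ preserves all distances between points of $\cM$ to
within factors $1\pm\delta$. If $\eta=0$, then every $x\in\R^N$
satisfies
$$
\|x-\widehat x\|\le\sqrt{4b-3+2\sqrt{b-1}}\;\|x-x^*\|,\qquad
b=\frac{N}{M(1-\delta)^2}.
$$
\end{thm}

Baraniuk and Wakin~\cite{bw} showed that random projections provide such
embeddings. Eftekhari and Wakin~\cite{ew} reduced the required number of
rows to order $\log v$, for fixed $K$ and $\delta$, and extended the
recovery bounds to Gaussian matrices and noise. Their deterministic
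constant is again of order $\sqrt{N/M}$.

In the other direction, Cohen, Dahmen, and DeVore~\cite{cdd} proved that
a constant of order $\sqrt{N/M}$ is necessary for sparse signals.
Bourrier et al.~\cite{bourrier} extended this to any model whose
differences contain an orthonormal basis or a tight frame. To our
knowledge, this is the closest earlier lower bound that applies to all
matrices and decoders. It rests on a trace argument and cannot exceed
$\sqrt{N/M}$. Iwen, Schmidt, and Tavakoli~\cite{ist} bounded from below
the dimension of a near-isometric embedding. Their result shows that the
hypothesis of Theorem~\ref{thm:wakin} can require order $\log v$
measurements.

\subsection{Embeddings in few dimensions}

Injectivity needs far fewer measurements: by Whitney's
argument~\cite{whitney}, a generic projection to $\R^{2K+1}$ embeds
$\cM$. Broomhead and Kirby~\cite{bk} proposed choosing the projection
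that keeps the shortest projected unit secant as long as possible, and
they gave numerical methods for doing so. Our theorems determine the
worst-case optimal value of their objective, up to a factor $v^{o(1)}$.

Gromov and Guth~\cite{gg} studied a related question for
$K$-dimensional simplicial complexes of bounded degree with $v$
simplices. A random facewise linear map into the unit ball of $\R^M$
keeps nonadjacent simplices about $v^{-2/(M-2K)}$ apart, and bending the
simplices at a finer scale improves this to nearly $v^{-1/(M-K)}$. We
borrow their count of near collisions and their idea of working at more
than one scale. Their bending moves small parts of the complex
independently, which a linear map on $\R^N$ cannot do.

\section{The Optimal Instance-Optimality Constant}
\label{sec:problem}

We place no restriction on the matrix or on the decoder. In particular,
the decoder need not return a point of $\cM$. We assume $M\le N$
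throughout.

\begin{definition}
Let $\cC_M(\cM)$ be the infimum of the numbers $\cC$ for which there
exist an $M\times N$ matrix $\Phi$ and a map $\Delta:\R^M\to\R^N$ with
\begin{equation}
\|x-\Delta(\Phi x)\|\le\cC\,\|x-x^*\|\qquad\text{for all }x\in\R^N.
\label{eq:io}
\end{equation}
\end{definition}

A {\em secant} of $\cM$ is a difference of two distinct points of $\cM$.
We measure how much a matrix can shrink secants by
$$
\kappa(\Phi)=\sup_{u\text{ a secant}}\frac{\|\Phi\|\,\|u\|}{\|\Phi u\|},
\qquad
\kappa_M(\cM)=\inf_{0\ne\Phi\in\R^{M\times N}}\kappa(\Phi).
$$
The next lemma is a form of the null space characterization
in~\cite{cdd,bourrier}.

\begin{lemma}\label{lem:secant}
Let $\Xi$ have $M$ orthonormal rows whose span contains the rows of
$\Phi\neq0$. Then $\kappa(\Xi)\le\kappa(\Phi)$, and (\ref{eq:io})
implies $\cC\ge\kappa(\Xi)-1$. Conversely, the estimates in
(\ref{eq:decoder}) satisfy
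$$
\|\widehat x-x^*\|\le2\kappa(\Phi)\bigl(\|x-x^*\|+\|\eta\|/\|\Phi\|\bigr).
$$
In particular, $\kappa_M(\cM)\le1+\cC_M(\cM)\le4\kappa_M(\cM)$.
\end{lemma}

\pf See Appendix~\ref{app:secant}.

\medskip
Our bounds are expressed through the quantity
\begin{equation}
\Lambda=v^{\frac{2}{M-2K}}\,\min(N,v)^{\frac12-\frac1{M-K}}.
\label{eq:Lambda}
\end{equation}

\section{A lower bound for all matrices and decoders}
\label{sec:lower}

Our first result answers Q1.

\begin{thm}\label{thm:lower}
Fix $K\ge1$ and $M\ge2K+1$. There are constants $c,C>0$, depending only
on $K$ and $M$, with the following property. If $v\ge C$ and $N\ge C\log
v$, then $\class$ contains an embedded torus $\cM$ such that every
$M\times N$ matrix $\Phi$ admits a secant $u$ with
$$
\|u\|\ge c\operatorname{diam}\cM,\qquad
\|\Phi u\|\le\frac{C(\log v)^3}{\Lambda}\,\|\Phi\|\,\|u\|.
$$
Consequently $\cC_M(\cM)\ge c\,\Lambda/(\log v)^3$.
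\end{thm}

\pf See Appendix~\ref{app:lower}.

\medskip
Let us describe the example informally, ignoring logarithms. Put
$d=\min(N,v)$ and $q=M-2K$, and suppose that a matrix of norm one keeps
all unit secants longer than $\sigma v^{-2/q}/\sqrt d$. Here $\sigma$ is
the gain over a random projection of $\R^d$.

The torus carries two kinds of patches. Patches of the first kind are
flat and lie at random in a subspace $W$ of very small dimension. The
matrix has too few degrees of freedom on $W$ to separate them one by
one, so it must stretch $W$ by $\sigma$ relative to a typical direction.
Patches of the second kind lie at random in $\R^d$ and have corrugations
in the directions of $W$, of height $1/\sigma$ and wavelength
$1/\sqrt\sigma$. These have bounded curvature and add almost no volume.
Once $W$ is stretched, however, each such patch unfolds into
$\sigma^{K/2}$ sheets of full size. The expected number of near
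collisions becomes $\sigma^K\sigma^q=\sigma^{M-K}$. The matrix can avoid
only about $d$ of them, and so $\sigma\lesssim d^{1/(M-K)}$.

The bad secant is comparable in length to the diameter of $\cM$, which
has a consequence for parameter estimation. For every $\Phi$, some point
of $\cM$ can be perturbed by a fraction $C(\log v)^3/\Lambda$ of the
diameter so that it produces exactly the measurements of a distant point
of $\cM$.

\section{Matching bounds with designed measurements}
\label{sec:upper}

\subsection{Signal recovery}

Our second result answers Q2. No manifold is substantially harder than
the torus above.

\begin{thm}\label{thm:upper}
Fix $K\ge1$, $M\ge2K+1$, and $\epsilon>0$. There is a constant $C$,
depending only on these, such that for all $v\ge2$ and $\cM\in\class$
there is an $M\times N$ matrix $\Phi$ with orthonormal rows and
$$
\kappa(\Phi)\le Cv^\epsilon\Lambda .
$$
For this matrix, all $x\in\R^N$, and all $\eta\in\R^M$, the estimate
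(\ref{eq:decoder}) satisfies
$$
\|x-\widehat x\|\le3Cv^\epsilon\Lambda\,\bigl(\|x-x^*\|+\|\eta\|\bigr).
$$
\end{thm}

\pf See Appendix~\ref{app:upper}.

\medskip
For $N\ge v$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the
exponent (\ref{eq:gamma}). For example, a closed curve of reach one and
length $v$, in a space of any dimension, has orthogonal projections to
$\R^3$, $\R^4$, and $\R^5$ whose inverses have Lipschitz constants at
most $v^{2+o(1)}$, $v^{7/6+o(1)}$, and $v^{11/12+o(1)}$. None of these
exponents can be lowered.

The proof builds $\Phi$ as a sum of corrections of decreasing size. Each
correction pushes the secants that are still short away from zero. The
difficulty is that a correction might stretch some other direction and
thereby unfold corrugations, as in Section~\ref{sec:lower}. Our main
tool, Lemma~\ref{lem:row}, produces a row that is nearly as small as a
Gaussian vector on any prescribed list of directions. At the same time,
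it thins out a family of vectors in every direction at once, at nearly
the rate that a Gaussian vector achieves on average.

\subsection{Comparison with random measurements}

A simpler version of the torus answers Q3.

\begin{thm}\label{thm:random}
Under the hypotheses of Theorem~\ref{thm:lower}, let $\Phi$ be a random
$M\times N$ matrix with any distribution. There is a torus in $\class$
for which, with probability at least $1/2$, every decoder satisfying
(\ref{eq:io}) has
$$
\cC\ge c\,\sqrt N\,v^{\frac{2}{M-2K}}.
$$
\end{thm}

\pf See Appendix~\ref{app:rest}.

\medskip
Designing the matrix therefore saves a factor of at least
$N^{1/(M-K)}v^{-o(1)}$. This saving is present even when $N\le v$, where
the reduction to effective dimension $v$ gives nothing.

\subsection{Arbitrary numbers of measurements}

The constants above depend on $M$. When $M$ is large, $\Lambda$ is close
to $\sqrt{\min(N,v)}$ and standard arguments apply. Combining the two
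ranges gives one statement that is uniform in $M$.

\begin{thm}\label{thm:all}
Fix $K\ge1$ and $\epsilon>0$. There is a constant $C$, depending only on
these, such that whenever $v\ge C$, $N\ge C\log v$, and $2K+1\le M\le
N$,
$$
v^{-\epsilon}\Bigl(1+\frac{\Lambda}{\sqrt M}\Bigr)\;\le\;
1+\sup_{\cM\in\class}\cC_M(\cM)\;\le\;
v^{\epsilon}\Bigl(1+\frac{\Lambda}{\sqrt M}\Bigr).
$$
\end{thm}

\pf See Appendix~\ref{app:rest}.

\medskip
We can now compare with Theorem~\ref{thm:wakin}. Up to $v^{o(1)}$, the
factor $\sqrt{N/M}$ is optimal when $N\le v$ and $M\to\infty$. It can be
improved when $N$ is much larger than $v$. For fixed $M$ and $N\le v$,
it is out of reach by a power of $v$, whatever the matrix and decoder.

\section{Conclusions and future work}
\label{sec:concl}

We have found the polynomial order of the best deterministic $\ell_2$
guarantee for manifold-based recovery. The nearest-point decoder
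of~\cite{wakin} attains it, so all of the available improvement lies in
the choice of matrix.

Several questions remain. Our bounds differ by a factor $v^{o(1)}$, and
we have not tracked the dependence on $K$. The lower bound requires
$N\gtrsim\log v$, and a manifold in a smaller space may behave
differently. The construction of $\Phi$ minimizes nonconvex functions,
and we make no claim about its running time. Finally, our example uses
the fact that the reach controls only two derivatives. It would be
interesting to know how the last term of (\ref{eq:gamma}) changes when
higher derivatives are bounded as well.

\appendix

\section{Proof of Lemma~\ref{lem:secant}}
\label{app:secant}

Let $P=\Xi^T\Xi$. Then $\Phi=\Phi P$, so $\|\Phi u\|\le\|\Phi\|\|\Xi
u\|$ and $\kappa(\Xi)\le\kappa(\Phi)$. Given $x_1,x_2\in\cM$, put
$x=x_1+P(x_2-x_1)$. We have $\Phi x=\Phi x_2$, and (\ref{eq:io}) applied
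to $x_2$ gives $\Delta(\Phi x)=x_2$. Applied to $x$, it gives
$\|x-x_2\|\le\cC\|x-x_1\|$. Hence
$\|x_2-x_1\|\le(\cC+1)\|\Xi(x_2-x_1)\|$.

For the converse, the definition of $\widehat x$ gives
$$
\|\Phi(\widehat x-x^*)\|\le2\|y-\Phi x^*\|
\le2\|\Phi\|\|x-x^*\|+2\|\eta\|.
$$
The last assertion follows from the triangle inequality and
$\kappa_M\ge1$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

In all remaining appendices we write
$$
k=2K,\qquad q=M-2K\ge1.
$$
In this appendix, $c$ and $C$ denote positive constants depending only
on $K$ and $M$, and $v$ is sufficiently large. We draw a random manifold
and take a union bound over a net of matrices. This strategy goes back
to Gluskin~\cite{gluskin} and was used for linear dimension reduction by
Larsen and Nelson~\cite{ln}.

\subsection{The torus}

Let $L$ be the largest multiple of $4$ with $L^K\le c_1v$, and set
$$
n=L^K/4,\quad d_0=\lceil C_1\log v\rceil,\quad
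d=\min\bigl(N,\lfloor v/(\log v)^2\rfloor\bigr),\quad
h=h_0\,d^{-\frac1{2(M-K)}}.
$$
The constants $c_1$ and $h_0$ are small, $C_1$ is large, and all three
depend only on $K$. We have $M\le d_0\le d$. Let
$W=\R^{d_0}\subset\R^d\subset\R^N$, and let $P_W$ be the orthogonal
projection onto $W$.

Let $\Theta=(\R/L\mathbb Z)^K$, with its flat metric $d_\Theta$. Divide
its integer points, which we call {\em sites}, into two {\em flat}
groups and two {\em corrugated} groups, each of size $n$. To each site
$z$ attach a vector $g_z\in\R^d$ and $d\times K$ matrices $G_z,U_z$,
with all columns independent, as follows.
\begin{itemize}
\item At a flat site, $g_z$ and the columns of $G_z$ are
$\mathcal N(0,P_W/d_0)$, and $U_z=0$.
\item At a corrugated site, $g_z$ and the columns of $G_z$ are
$\mathcal N(0,I_d/d)$, and the columns of $U_z$ are
$\mathcal N(0,P_W/d_0)$.
\end{itemize}
Fix a smooth $\beta:\R^K\to[0,1]$ that is supported in $(-3/4,3/4)^K$
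and equals $1$ on $[-1/2,1/2]^K$. Fix a smooth $1$-periodic function
$\chi$ with $\chi(t)=t$ for $|t|\le1/4$, and let it act on vectors
coordinatewise. Define $\cM=\{x_\theta:\theta\in\Theta\}$ by
$$
x_\theta=\sum_z\beta(\theta-z)
\Bigl[g_z+G_z(\theta-z)+h^2U_z\,\chi\bigl((\theta-z)/h\bigr)\Bigr],
$$
where $\theta-z$ denotes the representative nearest to $0$. For
$\xi\in[-1/4,1/4]^K$, only one term is present:
\begin{equation}
x_{z+\xi}=g_z+G_z\xi+h^2U_z\,\chi(\xi/h). \label{eq:patch}
\end{equation}

\begin{lemma}\label{lem:geometry}
With probability at least $0.9$, $\cM$ is an embedded torus in $\class$,
its diameter is at most $C$, and
\begin{equation}
\|x_\theta-x_{\theta'}\|\ge c\min\{1,d_\Theta(\theta,\theta')\}
\qquad\text{for all }\theta,\theta'. \label{eq:sep}
\end{equation}
The constants here depend only on $K$.
\end{lemma}

\pf There are at most $Cv$ Gaussian columns. By the Gaussian and
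$\chi^2$ tail bounds, if $C_1$ is large then with probability at least
$0.9$ their Gram matrix is entrywise within $1/(2m)$ of the identity,
where $m=2^{K+1}(K+1)$. Assume this event.

Let $Z(\theta)$ be the vector with one block
$\beta(\theta-z)(1,\theta-z)\in\R^{K+1}$ for each site $z$. Given
$\theta$ and $\theta'$, choose $z$ with $\xi=\theta-z\in[-1/2,1/2]^K$.
The corresponding blocks of $Z(\theta)$ and $Z(\theta')$ are $(1,\xi)$
and $b(1,\xi')$, where $\xi'=\theta'-z$ and $b=\beta(\xi')$. If $b=0$,
they differ by at least $1$. Otherwise $\|\xi'\|\le\sqrt K$, and
$$
\|\xi-\xi'\|\le\|\xi-b\xi'\|+(1-b)\|\xi'\|
\le(1+\sqrt K)\|Z(\theta)-Z(\theta')\|.
$$
The vector $Z(\theta)-Z(\theta')$ has at most $m$ nonzero entries. By
Gershgorin's theorem, the matrix with blocks $[g_z,G_z]$ retains at
least half of its squared length. This proves (\ref{eq:sep}) for the
part of $x_\theta$ that does not involve the $U_z$. The remaining part
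and its first derivatives are bounded by $Ch$, so (\ref{eq:sep}) holds
for $x_\theta$ when $h_0$ is small. Thus $\theta\mapsto x_\theta$ is an
embedding.

The map $x_\theta$ and its derivatives of orders one and two are bounded
by $C$. Taylor's theorem, this bound, and (\ref{eq:sep}) give
$$
\operatorname{dist}(x_{\theta'}-x_\theta,T_{x_\theta}\cM)
\le C\min\{1,d_\Theta(\theta,\theta')^2\}
\le C\|x_{\theta'}-x_\theta\|^2.
$$
By (\ref{eq:federer}), $\tau\ge c$. Also $V\le CL^K$, so $V/\tau^K\le v$
when $c_1$ is small. \qed

\subsection{Two probability estimates}

The first estimate is a special case of Suen's correlation inequality,
up to constants (see~\cite{janson}). We give a direct proof.

\begin{lemma}\label{lem:pairs}
Let $\omega_1,\dots,\omega_n,\omega_1',\dots,\omega_n'$ be i.i.d., and
let $E$ be a measurable set of pairs. Suppose that the event
$(\omega_1,\omega_1')\in E$ has probability at least $ap$, and has
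conditional probability at most $bp$ given either coordinate, where
$0<a\le b$. If $np\le a/(2b^2)$, then the probability that no pair
$(\omega_i,\omega_j')$ lies in $E$ is at most $\exp(-an^2p/4)$.
\end{lemma}

\pf Let $F_j=\{\omega:(\omega,\omega_i')\in E\text{ for some }i\le j\}$,
and let $Y_j$ be the measure of $F_j\setminus F_{j-1}$ under the law of
$\omega_1$. Then $Y_j\le bp$, and
$$
\mathbb E[Y_j\mid\omega_1',\dots,\omega_{j-1}']\ge ap-bp\cdot nbp\ge ap/2.
$$
Since $nY_j\le1$, we have $e^{-nY_j}\le1-nY_j/2$. The probability in
question is therefore
$$
\mathbb E\Bigl(1-\sum_jY_j\Bigr)^n\le\mathbb E\prod_je^{-nY_j}
\le(1-anp/4)^n\le\exp(-an^2p/4).
$$
\qed

\begin{lemma}\label{lem:sheets}
Let $g,g'\in\R^q$ and $\Gamma\in\R^{q\times k}$ have independent
standard Gaussian entries. Let $\zeta_1,\dots,\zeta_m\in[-1/4,1/4]^k$ be
at mutual distances at least $h/2$, and let $0<\delta\le1$. The event
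that $\|g-g'+\Gamma\zeta_i\|\le\delta$ for some $i$ has probability at
least
$$
cm\delta^q-Cm(m-1)\delta^{2q}h^{-q}.
$$
Given $\Gamma$ and one of $g,g'$, its conditional probability is at most
$Cm\delta^q$.
\end{lemma}

\pf Each vector $g-g'+\Gamma\zeta_i$ has covariance
$(2+\|\zeta_i\|^2)I$, so each single event has probability at least
$c\delta^q$. Its conditional probability is at most $C\delta^q$ because
$g$ and $g'$ have bounded densities. If events $i\ne j$ both occur, then
$\|\Gamma(\zeta_i-\zeta_j)\|\le2\delta$, which has probability at most
$C(\delta/h)^q$. Their joint probability is thus at most
$C\delta^{2q}h^{-q}$. Bonferroni's inequalities complete the proof. \qed

\subsection{Collisions between flat patches}

Fix an $M\times d_0$ matrix $\Xi$ with orthonormal rows. Put
$$
p_1=C_2\,d_0\,v^{-2}\log v,\qquad\delta_1=p_1^{1/q},
$$
where $C_2$ will be chosen large. Take sites $z,z'$ from the two flat
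groups. For $\zeta=(\xi,\xi')\in[-1/4,1/4]^k$, let
$u(\zeta)=x_{z+\xi}-x_{z'+\xi'}\in W$. By (\ref{eq:patch}),
$$
\sqrt{d_0}\,\Xi u(\zeta)=g-g'+\Gamma\zeta,
$$
where $g=\sqrt{d_0}\,\Xi g_z$, $g'=\sqrt{d_0}\,\Xi g_{z'}$, and
$\Gamma=\sqrt{d_0}\,\Xi[G_z,-G_{z'}]$ have independent standard Gaussian
entries. Let the subscripts $\parallel$ and $\perp$ denote the first $k$
and the last $q$ rows.

With probability at least $c$, the equation
$(g-g')_\parallel+\Gamma_\parallel\zeta=0$ has a unique solution and
that solution lies in $[-1/4,1/4]^k$. Say that $z$ and $z'$ {\em
collide} if this happens and the solution also satisfies
$\|(g-g')_\perp+\Gamma_\perp\zeta\|\le\delta_1$. Condition on the
parallel parts and apply Lemma~\ref{lem:sheets} with $m=1$. A collision
has probability at least $cp_1$, and it has conditional probability at
most $Cp_1$ given the data of either site. Since $np_1\to0$ as
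$v\to\infty$, Lemma~\ref{lem:pairs} shows that some pair collides,
except with probability $\exp(-cC_2d_0\log v)$.

The matrices $\Xi$ have a $v^{-3}$-net in operator norm of size at most
$(3v^3)^{Md_0}$. For large $C_2$, with probability at least $0.9$, every
$\Xi$ in this net therefore admits a vector $u=u(\zeta)\in W$ with
\begin{equation}
(\Xi u)_\parallel=0,\qquad\|\Xi u\|\le\delta_1/\sqrt{d_0}.
\label{eq:flat}
\end{equation}

\subsection{Collisions between corrugated patches}

Call an $M\times d$ matrix $\Phi$ with orthonormal rows {\em stretching}
if the $k$th largest singular value of $\Phi|_W$ is at least
$$
s_*=h^{-2}\sqrt{d_0/d}.
$$
Fix such a matrix, and put
$$
p_2=C_2\,d\,v^{-2}\log v,\qquad\delta_2=(h^kp_2)^{1/q}.
$$
Take sites $z,z'$ from the two corrugated groups, and define $u(\zeta)$
as before. Now (\ref{eq:patch}) gives
\begin{equation}
\sqrt d\,\Phi u(\zeta)=g-g'+\Gamma\zeta+\Upsilon\chi(\zeta/h),\qquad
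\Upsilon=h^2\sqrt d\,\Phi[U_z,-U_{z'}]. \label{eq:corr}
\end{equation}
Here $g=\sqrt d\,\Phi g_z$, $g'=\sqrt d\,\Phi g_{z'}$, and
$\Gamma=\sqrt d\,\Phi[G_z,-G_{z'}]$ have independent standard Gaussian
entries and are independent of $\Upsilon$. The $k$ columns of $\Upsilon$
are independent Gaussian vectors with covariance
$s_*^{-2}\Phi P_W\Phi^T$, which has $k$ eigenvalues of size at least
$1$. Hence $\Upsilon$ has rank $k$ almost surely, and its least singular
value is at least that of a $k\times k$ standard Gaussian matrix.

Condition on $\Upsilon$. Let $\parallel$ and $\perp$ now denote
components in the range of $\Upsilon$ and in its orthogonal complement,
which has dimension $q$. The event
\begin{equation}
\sigma_{\min}(\Upsilon)\ge1,\qquad
\|(g-g')_\parallel\|\le\frac1{16},\qquad
\|\Gamma_\parallel\|\le\frac1{4\sqrt k} \label{eq:good}
\end{equation}
has overall probability at least $c$. Suppose it holds. For
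$\zeta^0\in h\mathbb Z^k\cap[-1/8,1/8]^k$ and $\nu\in[-1/4,1/4]^k$, the
parallel component of (\ref{eq:corr}) at $\zeta=\zeta^0+h\nu$ is
$$
(g-g')_\parallel+\Gamma_\parallel\zeta^0+(h\Gamma_\parallel+\Upsilon)\nu.
$$
The constant term has norm at most $3/32$, and $h\Gamma_\parallel+
\Upsilon$ maps $\R^k$ onto the range of $\Upsilon$ with least singular
value at least $1/2$. The expression thus vanishes at a unique $\nu$,
and $\|\nu\|\le3/16$. We obtain points
$\zeta_1,\dots,\zeta_m\in[-1/4,1/4]^k$, one for each $\zeta^0$, with
$ch^{-k}\le m\le Ch^{-k}$. They are at mutual distances at least $h/2$
and do not depend on the perpendicular components. At $\zeta_i$, the
vector (\ref{eq:corr}) equals $(g-g')_\perp+\Gamma_\perp\zeta_i$.

Say that $z$ and $z'$ collide if (\ref{eq:good}) holds and one of these
$m$ vectors has norm at most $\delta_2$. By Lemma~\ref{lem:sheets}, a
collision has probability at least $cp_2(1-Cp_2h^{-q})$. Its conditional
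probability given the data of either site is at most $Cp_2$, as we see
by conditioning further on everything except $g_\perp$ or $g'_\perp$.
Since $p_2\le C_2/(v\log v)$ and $h^{-q}\le C\sqrt v$, both $p_2h^{-q}$
and $np_2$ tend to zero. By Lemma~\ref{lem:pairs}, some pair collides,
except with probability $\exp(-cC_2d\log v)$.

The set of stretching matrices contains a $v^{-3}$-net of itself of size
at most $(3v^3)^{Md}$. For large $C_2$, with probability at least $0.9$,
every $\Phi$ in this net admits a vector $u=u(\zeta)$ with
\begin{equation}
\|\Phi u\|\le\delta_2/\sqrt d. \label{eq:stretch}
\end{equation}

\subsection{Conclusion}

Fix an outcome for which Lemma~\ref{lem:geometry}, (\ref{eq:flat}), and
(\ref{eq:stretch}) all hold. Every $u(\zeta)$ above is a secant with
$c\le\|u\|\le C$, because its two parameters are at distance at least
$1/2$. As $\cM\subset\R^d$, the first step in the proof of
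Lemma~\ref{lem:secant} lets us assume that $\Phi$ is $M\times d$ with
orthonormal rows.

Suppose that $\Phi$ is stretching. We apply (\ref{eq:stretch}) to a
nearest net point. Since $h^kd\le d^{q/(M-K)}$, we get
$$
\|\Phi u\|\le C(\log v)\,v^{-2/q}\,d^{\frac1{M-K}-\frac12}+Cv^{-3}.
$$
Otherwise, take a singular value decomposition $\Phi|_W=OS\Xi$, where
$O$ is orthogonal and $S$ is diagonal with decreasing entries. All
entries of $S$ are at most $1$, and the last $q$ are less than $s_*$. We
apply (\ref{eq:flat}) to a net point nearest to $\Xi$ and get
$$
\|\Phi u\|\le\frac{s_*\delta_1}{\sqrt{d_0}}+Cv^{-3}
\le C(\log v)^2\,v^{-2/q}\,d^{\frac1{M-K}-\frac12}+Cv^{-3}.
$$
Finally, $d\ge\min(N,v)/(2(\log v)^2)$ and $\Lambda\le v^{5/2}$. In both
cases $\|\Phi u\|\le C(\log v)^3/\Lambda$. The bound on $\cC_M(\cM)$
follows from Lemma~\ref{lem:secant}, since $\Lambda\ge v^{2/q}$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
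\label{app:upper}

\subsection{Choosing one row}

We need a way to say that a weighted family of vectors is not crowded
into a few directions. Below, $\preceq$ is the positive semidefinite
order.

\begin{definition}
Let $A,B\ge1$. A finite family of vectors $u_i\in\R^d$ with
$\|u_i\|\le1$ and weights $\mu_i>0$ is {\em $(A,B)$-spread} if there are
{\em witnesses} $y_i\in\R^d$ with
$$
\langle y_i,u_i\rangle\ge1,\qquad\|y_i\|\le B,\qquad
\sum_i\mu_i\,y_iy_i^T\preceq AI.
$$
\end{definition}

A standard Gaussian vector lies in a given slab of width $\delta$ with
probability $O(\delta)$. The next lemma finds one vector for which the
slabs that contain it remain spread after their weights are multiplied
by $1/\delta$. Avoiding slabs by means of an extremal point is the
method of the plank theorems~\cite{bang,ball,ortega}, and the
exponential potential is familiar from discrepancy
theory~\cite{spencer}. The additional ingredient here is the
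self-consistent choice of coefficients in (\ref{eq:fixed}).

\begin{lemma}\label{lem:row}
Let $(u_i,\mu_i)$ be $(A,B)$-spread in $\R^d$, let $a_i\in\R$, and let
$\delta>0$. Let $\cW=-\cW$ be a set of $J\ge2$ vectors of norm at most
one that contains every $u_i$. Put $D=\min\{d,\,1+B^2\sum_i\mu_i\}$.
Then there is $\psi\in\R^d$ such that
\begin{itemize}
\item[(i)] $|\langle\psi,w\rangle|\le2\log J$ for all $w\in\cW$;
\item[(ii)] $\|\psi\|^2\le2D\log J$;
\item[(iii)] the vectors $u_i$ with
$|a_i+\langle\psi,u_i\rangle|\le\delta$, given the weights
$\mu_i/\delta$, form a $(CAB^4\log(2dB),\,2B)$-spread family, where $C$
is an absolute constant.
\end{itemize}
\end{lemma}

\pf Let $y_i$ be witnesses, and note that $\sum_i\mu_i\|y_i\|^2\le AD$.
For each $w\in\cW$ we choose numbers $c_i(w)\ge0$ with
$\sum_ic_i(w)\le1/2$ such that
\begin{equation}
c_i(w)=\frac{\mu_i}{5A}\,y_i^TH_wy_i,\qquad
H_w=ww^T+\frac1DI+\sum_lc_l(w)\,u_lu_l^T. \label{eq:fixed}
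\end{equation}
They exist by Brouwer's theorem. Indeed, for any point of the simplex
$\{c\ge0,\ \sum c_l\le1/2\}$, the right sides of the first equation are
nonnegative and sum to at most $(A+A+A/2)/(5A)=1/2$.

Let $\phi(t)=\sqrt{t^2+\delta^2}$. This function is convex and
$1$-Lipschitz, and $\phi''\ge1/(3\delta)$ on $[-\delta,\delta]$. Define
$$
g_w(\psi)=\langle\psi,w\rangle-\sum_ic_i(w)
\bigl[\phi(a_i+\langle\psi,u_i\rangle)-\phi(a_i)\bigr],\qquad
F(\psi)=\log\sum_{w\in\cW}e^{g_w(\psi)}+\frac{\|\psi\|^2}{2D}.
$$
Write $m(\psi)=\max_{w\in\cW}|\langle\psi,w\rangle|$. Since
$|\langle\psi,u_i\rangle|\le m(\psi)$ and $\cW$ is symmetric,
$\max_wg_w(\psi)\ge m(\psi)/2$. Hence $F$ has a global minimizer $\psi$,
and
$$
\frac{m(\psi)}2+\frac{\|\psi\|^2}{2D}\le F(\psi)\le F(0)=\log J.
$$
This proves (i) and (ii).

At the minimizer, put $p_w=e^{g_w}/\sum_{w'}e^{g_{w'}}$ and
$\phi_i''=\phi''(a_i+\langle\psi,u_i\rangle)$. Define
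$$
H=\sum_wp_wH_w,\qquad h_i=y_i^THy_i.
$$
We have $\nabla g_w=w-\sum_ic_i(w)\phi'(a_i+\langle\psi,u_i\rangle)u_i$
and $|\phi'|\le1$. The Cauchy--Schwarz inequality therefore gives
$$
\nabla g_w\nabla g_w^T+\frac1DI\preceq\frac32H_w.
$$
The Hessian of $F$ is positive semidefinite at $\psi$. Using
(\ref{eq:fixed}), we obtain
$$
0\preceq\nabla^2F\preceq
\sum_wp_w\bigl(\nabla^2g_w+\nabla g_w\nabla g_w^T\bigr)+\frac1DI
\preceq-\sum_i\frac{\mu_ih_i}{5A}\,\phi_i''\,u_iu_i^T+\frac32H.
$$
If $S$ is the set of indices retained in (iii), it follows that
\begin{equation}
\sum_{i\in S}\frac{\mu_i}{\delta}\,h_i\,u_iu_i^T\preceq23AH.
\label{eq:hess}
\end{equation}

It remains to extract new witnesses. Since
$d^{-1}I\preceq H\preceq\frac52I$ and $1\le\|y_i\|\le B$, each $h_i$
lies in $[1/d,\,5B^2/2]$. Split $S$ into $O(\log(2dB))$ classes of the
form $S_h=\{i\in S:h/2<h_i\le h\}$. For one class, let $P$ be the
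spectral projection of $H$ for the eigenvalues in $[0,4h]$. If $i\in
S_h$, then $\|(I-P)y_i\|^2\le h_i/(4h)\le1/4$. Hence $\langle
y_i,Pu_i\rangle\ge1/2$ and $\|Pu_i\|\ge1/(2B)$. Set
$y_i'=Pu_i/\|Pu_i\|^2$, so that $\langle y_i',u_i\rangle=1$ and
$\|y_i'\|\le2B$. Multiplying (\ref{eq:hess}) by $P$ on both sides gives
$$
\sum_{i\in S_h}\frac{\mu_i}\delta\,y_i'(y_i')^T
\preceq(2B)^4\,\frac2h\,23A\,PHP\preceq184\,(2B)^4A\,I.
$$
Summing over the classes proves (iii). \qed

\subsection{Parameterizing the secants}

The next lemma includes a projection onto the span of a net, a device
also used in~\cite{fmn,filn}.

\begin{lemma}\label{lem:pieces}
Let $\cM\in\class$. There are an orthogonal projection $\Pi$ onto a
subspace of dimension $d\le C\min(N,v)$, which we identify with $\R^d$,
and finitely many maps $f:X_f\to\R^d$ with $X_f\subset[-2,2]^k$, called
{\em pieces}, such that:
\begin{itemize}
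\item[(a)] each piece is $1$-Lipschitz and satisfies
$c_0\le\|f\|\le1$;
\item[(b)] for each secant $u$ there are a piece $f$, a point $\xi\in
X_f$, and $\alpha\ge c\|u\|$ with $\Pi u=\alpha f(\xi)$;
\item[(c)] there are at most $Cv$ {\em short} pieces and at most $Cv^2$
{\em long} pieces, and each long piece extends to a map on a convex set
whose derivative is $1$-Lipschitz.
\end{itemize}
The positive constants $c_0,c,C$ depend only on $K$.
\end{lemma}

\pf Rescale so that $\tau=1$. We use the standard local description of a
manifold of reach one (see \cite{federer}, \cite[Sections 5--6]{nsw},
and \cite{filn}). There are $\rho_0,C>0$, depending only on $K$, such
that each $p\in\cM$ has a chart
$$
x_p(\xi)=p+T_p\xi+r_p(\xi)\in\cM,\qquad\xi\in\R^K,\quad\|\xi\|\le\rho_0,
$$
whose image contains $\cM\cap B(p,\rho_0)$. Here $T_p$ is a linear
isometry onto $T_p\cM$, the map $r_p$ takes values in $(T_p\cM)^\perp$,
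and $r_p(0)=0$, $Dr_p(0)=0$, $\|D^2r_p\|\le C$.

Fix a small $\rho=\rho(K)\le\min(1,\rho_0/2)$ and a maximal
$\rho$-separated set $\mathcal P\subset\cM$. The charts show that a ball
of radius $\rho/2$ centered on $\cM$ contains volume at least $c$, so
$|\mathcal P|\le Cv$. Let $\Pi$ project onto the span of the points
$p\in\mathcal P$ and their tangent spaces.

For $p,p'\in\mathcal P$, define a long piece by
$$
f(\xi,\xi')=\frac{\Pi u}{1+\|p-p'\|},\qquad u=x_p(\xi)-x_{p'}(\xi'),
\qquad\|\xi\|,\|\xi'\|\le\rho,
$$
restricted to the set where $\|u\|\ge\rho$. On this set $\|u-\Pi u\|\le
C\rho^2\le\|u\|/2$, and $\|u\|$ is comparable to $1+\|p-p'\|$. So $f$ is
bounded above and below in norm. Its first two derivatives are bounded
on the whole product of balls. These pieces cover all secants of length
at least $\rho$.

Every shorter secant has the form $u=x_p(\xi+be)-x_p(\xi)$ with
$p\in\mathcal P$, $\|\xi\|\le\rho$, $\|e\|=1$, and $0<b\le\rho$. For
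each $p$, define a short piece by
$$
f\bigl(\xi,(1+b)e\bigr)=\frac{\Pi u}{b}
=\Pi\int_0^1Dx_p(\xi+tbe)\,e\,dt.
$$
Both $b$ and $e$ are Lipschitz functions of $(1+b)e$, so $f$ is
$C$-Lipschitz. Its component in $T_p\cM$ is $T_pe$, so $1\le\|f\|\le C$.
Also $b\ge c\|u\|$. Dividing all pieces by one large constant gives
(a)--(c). \qed

\subsection{Scales and cells}

From now on constants may depend on $K$, $M$, and $\epsilon$. The class
$\class$ grows with $v$, so we may assume that $v$ is large. Fix an
integer $n\ge\max(4,4/\epsilon)$, and set
$$
R=v^{1/n},\qquad t=v^{-2/q},\qquad s_j=\frac{c_0^2}{4}\,R^{-j}.
$$
Let $j_*$ be the first index with $s_{j_*}\le t/R$. Then $j_*\le2n+1$
and $s_{j_*}>t/R^2$.

Replace each domain $X_f$ by a $v^{-4}$-dense subset of size at most
$Cv^{4k}$. We treat points of different pieces as distinct. At a scale
$s=s_j$, let $\ell(s)=\sqrt s$ for long pieces and $\ell(s)=s$ for short
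pieces. Partition each finite domain by a grid of cubes of diameter
$\ell(s)$, and call the nonempty parts {\em cells}. There are at most
$C(v^2s^{-K}+vs^{-2K})$ cells. We give each the weight $(t/s)^q$, so
their total weight is at most
\begin{equation}
C\bigl(s^{-(M-K)}+v^{-1}s^{-M}\bigr). \label{eq:weight}
\end{equation}

In each cell $Q$ choose a point $\xi_Q$. Let $L_Q=Df(\xi_Q)$ for a long
piece and $L_Q=0$ for a short piece. In both cases,
\begin{equation}
\|f(\xi)-f(\xi')-L_Q(\xi-\xi')\|\le\frac{s}{\ell(s)}\,\|\xi-\xi'\|
\qquad(\xi,\xi'\in Q). \label{eq:remainder}
\end{equation}
Let $\cW$ consist of the following vectors and their negatives: all
values $f(\xi)$; all nonzero differences $f(\xi)-f(\xi')$ within a
piece, normalized to unit length; and all nonzero vectors on the left of
(\ref{eq:remainder}) at the scales $s_0,\dots,s_{j_*}$, also normalized.
Then $J=|\cW|\le v^C$. Put $\lambda=1/(8\sqrt M\log J)$.

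We will construct $M\times d$ matrices $\Phi_0=0$ and
$\Phi_{j+1}=\Phi_j+\Psi_j$ such that
\begin{equation}
\|\Psi_jw\|\le s_j/4\quad(w\in\cW),\qquad
\|\Psi_j\|\le CR^2d^{\frac12-\frac1{M-K}}. \label{eq:Psi}
\end{equation}
The first inequality implies that $\|\Phi_jw\|\le1$ on $\cW$. Call a
cell at scale $s_j$ {\em active} if it contains a point $\xi$ with
$\|\Phi_jf(\xi)\|\le s_j$. We maintain the following statement.

\medskip\noindent
$(\mathrm I_j)$ {\em Each active cell $Q$ at scale $s_j$ has a vector
$y_Q$ with $\langle y_Q,f(\xi)\rangle\ge1$ for all $\xi\in Q$. These
vectors satisfy}
$$
\|y_Q\|\le B_j,\qquad
\sum_{Q\text{ active}}(t/s_j)^q\,y_Qy_Q^T\preceq A_jI,
$$
{\em where $1\le B_j\le C$ and $1\le A_j\le C(\log v)^C$.}

\medskip
The constants may grow with $j$, which is harmless because $j\le2n+1$.
For $j=0$, all cells have diameter at most $c_0/2$, and we take
$y_Q=2f(\xi_Q)/\|f(\xi_Q)\|^2$. The total weight (\ref{eq:weight}) is at
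most $C$, so $(\mathrm I_0)$ holds.

\subsection{The inductive step}

Assume $(\mathrm I_j)$ with $j<j_*$, and write $s=s_j$ and
$\ell=\ell(s)$.

\medskip\noindent{\em Anchor points.} For an active cell $Q$, define a
norm on $\R^k$ by
$$
\|\nu\|_Q=\|\Phi_jL_Q\nu\|+(s/\ell)\|\nu\|.
$$
Since $\|\Phi_jw\|\le1$ on $\cW$, inequality (\ref{eq:remainder})
remains true when $\Phi_j$ is applied to the vector on its left. This
has two consequences. First,
\begin{equation}
\|\Phi_j(f(\xi)-f(\xi'))\|\le\|\xi-\xi'\|_Q\qquad(\xi,\xi'\in Q).
\label{eq:Qnorm}
\end{equation}
Second, the set $Q^\circ=\{\xi\in Q:\|\Phi_jf(\xi)\|\le s\}$ has
diameter at most $4s$ in this norm. By the usual volume bound, $Q^\circ$
contains an $(s/R)$-net for $\|\cdot\|_Q$ with at most $(9R)^k$ points.
We call these points {\em anchors}.

Give each anchor $\xi\in Q$ the vector $f(\xi)$, the weight
$(t/s)^qR^{-k}$, and the witness $y_Q$. The resulting family is
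$(9^kA_j,B_j)$-spread.

\medskip\noindent{\em The correction.} Put $\delta=3/(\lambda R)$. For
$r=1,\dots,M$ in turn, apply Lemma~\ref{lem:row} to the family retained
so far, taking $a_\xi$ to be the $r$th coordinate of
$\Phi_jf(\xi)/(\lambda s)$. Let $\psi_r$ be the resulting vector, and
let $\Psi_j$ have rows $\lambda s\psi_r^T$. Part (i) of the lemma gives
the first inequality in (\ref{eq:Psi}).

An anchor is retained through all $M$ applications exactly when every
coordinate of $\Phi_{j+1}f(\xi)$ is at most $\lambda s\delta=3s/R$ in
absolute value. By part (iii), the retained anchors form an
$(A',2^MB_j)$-spread family, with $A'\le C(\log v)^C$ and with weights
\begin{equation}
(t/s)^qR^{-k}\delta^{-M}=(\lambda/3)^M\,(t/s_{j+1})^q.
\label{eq:newweight}
\end{equation}

Since $\delta\ge1/R$, the total weight in each application is at most
$CR^M$ times (\ref{eq:weight}). Part (ii) gives
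$$
\|\Psi_j\|^2\le Cs^2\min\{d,\,R^Ms^{-(M-K)}\}
+Cs^2\min\{d,\,R^Mv^{-1}s^{-M}\}.
$$
For $b\ge2$ we have $\min\{d,z\}\le d^{1-2/b}z^{2/b}$. We use this with
$b=M-K$ in the first term and $b=M$ in the second. Recalling that $d\le
Cv$ and $M>2K$, we find
$$
\|\Psi_j\|^2\le CR^4d^{1-\frac2{M-K}}+CR^2d^{1-\frac4M}
\le CR^4d^{1-\frac2{M-K}}.
$$
This is the second inequality in (\ref{eq:Psi}).

\medskip\noindent{\em The new active cells.} Let $Q'$ be active at scale
$s_{j+1}=s/R$, and choose $\xi'\in Q'$ with $\|\Phi_{j+1}f(\xi')\|\le
s/R$. Then $\|\Phi_jf(\xi')\|\le s/R+s/4\le s$, so $\xi'\in Q^\circ$ for
an active cell $Q$ at scale $s$. Choose an anchor $\xi\in Q$ with
$\|\xi-\xi'\|_Q\le s/R$, and assign it to $Q'$. We have
$\|\xi-\xi'\|\le\ell/R\le\ell(s_{j+1})$. By (\ref{eq:Psi}) and
(\ref{eq:Qnorm}),
$$
\|\Phi_{j+1}f(\xi)\|\le\frac sR+\frac sR+\frac s4\cdot\frac\ell R
\le\frac{3s}R.
$$
Thus $\xi$ was retained. Let $y_\xi$ be its final witness.

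Every point of $Q'$ is within $2\ell(s_{j+1})\le2R^{-1/2}$ of $\xi$.
Since $f$ is $1$-Lipschitz and $\|y_\xi\|\le C$, for large $v$ the
vector $y_{Q'}=2y_\xi$ has inner product at least $1$ with every value
of $f$ on $Q'$. Each anchor is assigned to at most $C$ cells, because
those cells belong to its own piece and lie within $\ell(s_{j+1})$ of
it. Together with (\ref{eq:newweight}), this proves $(\mathrm I_{j+1})$
with $B_{j+1}=2^{M+1}B_j$ and $A_{j+1}=C\lambda^{-M}A'$.

\subsection{Conclusion}

At the last scale each cell has weight $(t/s_{j_*})^q\ge R$. An active
cell has $\|y_Q\|\ge1$, so its existence would imply
$v^{1/n}=R\le A_{j_*}\le C(\log v)^C$. For large $v$ this is false, and
no cell is active. The matrix $\Phi_*=\Phi_{j_*}$ therefore satisfies
$$
\|\Phi_*f(\xi)\|>t/R^2\ \text{ on the finite domains},\qquad
\|\Phi_*\|\le CR^2d^{\frac12-\frac1{M-K}}.
$$
Thus $\|\Phi_*f(\xi)\|/\|\Phi_*\|\ge c/(R^4\Lambda)\ge cv^{-7/2}$ on the
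finite domains. These are $v^{-4}$-dense and the pieces are
$1$-Lipschitz, so the bound $c/(2R^4\Lambda)$ holds on the original
domains. By Lemma~\ref{lem:pieces}(b),
$$
\kappa(\Phi_*\Pi)\le CR^4\Lambda\le Cv^\epsilon\Lambda.
$$
Lemma~\ref{lem:secant} lets us replace $\Phi_*\Pi$ by a matrix with
orthonormal rows, and it gives the recovery bound. \qed

\section{Proofs of Theorems~\ref{thm:random} and~\ref{thm:all}}
\label{app:rest}

Both proofs use the torus of Appendix~\ref{app:lower} with every site
flat and with $d=d_0$. Lemma~\ref{lem:geometry} remains valid for any
$d_0$ with $C_1\log v\le d_0\le N$.

\medskip\noindent{\bf Proof of Theorem~\ref{thm:random}:} Take $d_0=N$,
and draw the torus independently of $\Phi$. Condition on $\Phi$, and let
$\Xi$ be as in Lemma~\ref{lem:secant}. Repeat the argument leading to
(\ref{eq:flat}) for this single matrix, with $p_1=C_2v^{-2}$. No net is
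needed. For large $C_2$, with probability at least $0.8$ the torus lies
in $\class$ and has a secant with $\|u\|\ge c$ and $\|\Xi u\|\le
Cv^{-2/q}/\sqrt N$. By Fubini's theorem, one fixed torus in $\class$ has
such a secant with probability at least $1/2$ over $\Phi$.
Lemma~\ref{lem:secant} completes the proof. \qed

\noindent{\bf Proof of Theorem~\ref{thm:all}:} By
Lemma~\ref{lem:secant}, it suffices to estimate
$\bar\kappa_M=\sup_{\cM\in\class}\kappa_M(\cM)$, which is at least $1$
and nonincreasing in $M$. We first show that, with constants depending
only on $K$,
\begin{align}
\bar\kappa_M&\ge c\sqrt{\min(N,v)/M}&&\text{for all }M,\label{eq:easy1}\\
\bar\kappa_M&\le C\bigl(1+\sqrt{\min(N,v)/M}\bigr)
&&\text{for }M\ge C\log v.\label{eq:easy2}
\end{align}

For (\ref{eq:easy1}) we use the trace argument of~\cite{cdd,bourrier}.
Take $d_0=\min(N,n)$, with $n$ as in Appendix~\ref{app:lower}. From $n$
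disjoint pairs of sites, form the secants $u_i=g_{z_i}-g_{z_i'}$. With
probability at least $0.9$, the Gaussian matrix with these columns has
norm at most $C\sqrt{n/d_0}$. Fix an outcome for which this holds
together with Lemma~\ref{lem:geometry}. Then $\|u_i\|\ge c$, and every
$\Phi$ satisfies $\sum_i\|\Phi u_i\|^2\le CM\|\Phi\|^2n/d_0$. The
smallest term gives (\ref{eq:easy1}).

For (\ref{eq:easy2}), let $S$ be the set of vectors $f(\xi)/\|f(\xi)\|$
from Lemma~\ref{lem:pieces}. For $r\le1$ it is covered by $Cv^2r^{-k}$
balls of radius $r$. By Dudley's inequality, its Gaussian width $w(S)$
is at most $C\sqrt{\log v}$. Let $G$ be a standard Gaussian $M\times d$
matrix. By Gordon's theorem~\cite{gordon} and Gaussian concentration,
with probability at least $0.9$,
$$
\inf_{u\in S}\|Gu\|\ge\sqrt{M-1}-w(S)-3,\qquad
\|G\|\le\sqrt M+\sqrt d+3.
$$
The matrix $G\Pi$ gives (\ref{eq:easy2}).

Now choose $M_0>2K$ with $2/(M_0-2K)\le\epsilon/4$. For $M\le M_0$, the
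claim follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}, with
$\epsilon/4$ in the latter. For $M\ge M_0$,
$$
\sqrt{\min(N,v)}\le\Lambda\le v^{\epsilon/4}\sqrt{\min(N,v)}.
$$
The lower bound then follows from (\ref{eq:easy1}), and the upper bound
for $M\ge C\log v$ follows from (\ref{eq:easy2}). In the remaining range
$M_0<M<C\log v$,
$$
\bar\kappa_M\le\bar\kappa_{M_0}\le Cv^{\epsilon/2}\sqrt{\min(N,v)}
\le Cv^{\epsilon/2}\sqrt{\log v}\;\frac{\Lambda}{\sqrt M}.
$$
For large $v$, all constants and logarithms are absorbed by
$v^{\epsilon}$. \qed

\end{document}
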